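\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\labelledbox}[2]{%
  \begin{center}
  \fbox{\parbox{0.85\textwidth}{\centerline{\textsc{#1}}\smallskip #2}}
  \end{center}}

\begin{document}

\title{No Prices Needed:\\ A Short Proof That Allocations with\\
  No Justified Complaints Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Suppose that finitely many users share finitely many divisible
  resources, that each user consumes them in fixed proportions, and that
  the users have entitlements summing to one.
  Dolev, Feitelson, Halpern, Kupferman, and Linial proved that some
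  allocation gives every user either his whole request or at least his
  entitlement on a fully used resource.
  Their proof relies on differential equations, and later proofs rely on
  market prices or Lagrange multipliers.
  We prove the full theorem in two paragraphs, using only the extreme value
  theorem and one derivative in one variable.
  The allocation is a familiar one, the maximizer of the weighted Nash
  product.
  What is new is the reason it is fair: a justified complaint would allow
  us to leave spare capacity on every resource without changing the product.
\end{abstract}

\noindent\textbf{Keywords:} Fair allocation, bottlenecks, Nash product

\section{Introduction}

Dividing one resource according to agreed entitlements is easy.
Dividing several is harder, because users need them in different
proportions: one mostly computes, another mostly communicates, and a third
does both.
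Dolev, Feitelson, Halpern, Kupferman, and Linial \cite{dolev} proposed to
judge an allocation by looking only at its \emph{bottlenecks}, the
resources that it exhausts.
A user whose request has been cut back has a \emph{justified complaint} if
he receives less than his entitlement on every bottleneck.
Their main theorem says that, when each user consumes the resources in
fixed proportions, all such complaints can be avoided at once.

Why should this be true?
The condition looks circular.
The shares that matter are those on the bottlenecks, but the shares
determine which resources are bottlenecks, so answering one complaint may
create another.
The proofs known to us break the circle by merging the resources into a
single weighted resource, on which everybody gets exactly his entitlement.
The work then lies in producing the weights, which come from a differential
equation, a market equilibrium, or a duality theorem.

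The purpose of this paper is to show that the weights can be dispensed
with.
As in earlier work, we maximize a weighted product of the users'
allocations.
We then promote a single user and scale everybody down so as to restore the
product.
Under this move, the load on each bottleneck changes at a rate equal to
\emph{the user's share of that bottleneck minus his entitlement}.
So a justified complaint says exactly that the move relieves all the
bottlenecks together, and at a maximum this cannot happen.

The complete proof is in Section~\ref{sect:proof}.
It needs no lemmas and no preprocessing of the instance, and zero
entitlements require no separate case.
Since the original proof also supplies a numerical method, we show in
Section~\ref{sect:compute} that repeating our move finds approximately fair
allocations, under the original assumption that no request exceeds the
capacity of a resource.

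\section{Prior Work}
\label{sect:prev}

The no justified complaints condition, also called bottleneck-based
fairness, was introduced as an alternative to the dominant resource
fairness of Ghodsi et al.\ \cite{ghodsi}.
We review only the work that bears on the existence theorem.

The proof of Dolev et al.\ \cite{dolev} starts with three reductions of the
instance.
It then approximates the polytope of legal allocations by the level sets of
a logarithmic barrier, constructs a trajectory through them by solving a
system of ordinary differential equations, and shows that the accumulation
points of the trajectory are fair.
We keep one device from that paper, the use of dummy resources to express
that nobody gets more than he requested.

Gutman and Nisan \cite{gutman} found a shorter route.
They view the entitlements as budgets in a Fisher market, and show that a
competitive equilibrium yields a fair allocation.
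This covers a wider class of utilities than the one considered here.
For fixed proportions it also gives a polynomial-time algorithm, through
the convex program of Codenotti and Varadarajan \cite{codenotti}.
That program, like the one of Eisenberg and Gale \cite{eisenberg},
maximizes a weighted form of the Nash product \cite{nash}; in networking
the same objective is called proportional fairness \cite{kelly}.
Thus both the choice of objective and the fact that its maximizer is fair
belong to this earlier work.

The shortest previous argument that we know of drops the market language
and applies the Karush--Kuhn--Tucker theorem directly to the convex
program.
The calculation appears in Bonald and Roberts
\cite[Section~2.4]{bonald}.
They use it, for equal entitlements, to show that each user gets his
entitlement on some resource, and small changes make it yield a bottleneck.
We spell out this argument and compare it with ours in
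Section~\ref{sect:compare}.

Finally, deducing fairness from the fact that a small change cannot improve
the Nash product is a well-known technique in other settings.
Caragiannis et al.\ \cite{caragiannis} use it to obtain envy-freeness up to
one good, and Kunjir et al.\ \cite{kunjir} use it to show that
proportionally fair cache allocations lie in the core.
Our proof is in this tradition.
We are not aware of an earlier argument of this kind for the bottleneck
condition.

\section{Sharing Multiple Resources}
\label{sect:model}

We use the model of \cite{dolev}.
There are $N$ users and finitely many resources, each of capacity~1.
User $i$ has an entitlement $e_i \ge 0$, where $e_1 + \cdots + e_N = 1$,
and requests an amount $r_{ij} \ge 0$ of resource $j$.
An allocation $\x = (x_1, \ldots, x_N)$ grants him a fraction $x_i$ of his
request, so that his share of resource $j$ is $x_i r_{ij}$.
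The \emph{load} on resource $j$ is
\[
  \ell_j(\x) = x_1 r_{1j} + \cdots + x_N r_{Nj}.
\]
An allocation $\x \in [0,1]^N$ is \emph{legal} if no load exceeds~1, and
its \emph{bottlenecks} are the resources whose load equals~1.

\labelledbox{No Justified Complaints}{A legal allocation is \emph{fair} if
every user $i$ has $x_i = 1$, or has $x_i r_{ij} \ge e_i$ for some
bottleneck $j$.}

Following \cite{dolev}, we add for each user $i$ a \emph{dummy resource},
of which he requests~1 and everybody else requests~0.
Its load is $x_i$.
It therefore enforces $x_i \le 1$, and it is a bottleneck exactly when
$x_i = 1$, in which case user $i$ holds all of it.
From now on $m$ counts all the resources, dummies included, and the set of
legal allocations is
\[
  \calD = \{\, \x \in [0,\infty)^N :\ \ell_j(\x) \le 1
  \text{ for } j = 1, \ldots, m \,\} \subseteq [0,1]^N .
\]
As in \cite{dolev}, fairness refers to this enlarged system, in which the
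first alternative of the definition is a special case of the second.

\section{Existence of a Fair Allocation}
\label{sect:exist}

The following is Theorem~1 of \cite{dolev}.
The statement there also assumes that $r_{ij} \le 1$ and that
$r_{1j} + \cdots + r_{Nj} \ge 1$; we need neither assumption.

\begin{theorem}\label{thm:main}
  Let $e_1, \ldots, e_N \ge 0$ be entitlements that sum to $1$, and let
  $r_{ij} \ge 0$ be requests for $m$ resources, among which are the $N$
  dummy resources.
  Then there is an allocation $\x \in [0,1]^N$ such that
  \begin{enumerate}[(1)]\itemsep 0pt
  \item $\ell_j(\x) \le 1$ for every resource $j$, and
  \item every user $i$ has a resource $j$ with $\ell_j(\x) = 1$ and
    $x_i r_{ij} \ge e_i$.
  \end{enumerate}
\end{theorem}

\subsection{Proof Structure}

We measure an allocation by the product $x_1^{e_1} \cdots x_N^{e_N}$, and
make two observations.
First, an allocation with no bottleneck does not maximize the product,
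since it can be scaled up.
Second, a justified complaint leads to an allocation with the same product
and no bottleneck, by means of the following move.

\labelledbox{Promoting User $i$}{Multiply $x_i$ by a factor $s > 1$, and
then divide the whole allocation by $s^{e_i}$.}

For example, let two users with entitlements $0.4$ and $0.6$ each request
$\frac23$ of a single real resource (an instance from \cite{dolev}).
At $\x = (\frac34, \frac34)$ they split it evenly, so user~2 has a
justified complaint.
Promoting him with $s = 1.5$ preserves the product and lowers the load from
$1$ to $1.25/1.5^{0.6} \approx 0.98$.
Scaling up to use the freed capacity gives $(0.6, 0.9)$, which has a larger
product and in this case is already fair.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sect:proof}

\begin{proof}
Let $P(\x) = x_1^{e_1} \cdots x_N^{e_N}$, with $0^0 = 1$.
The function $P$ is continuous, and $\calD$ is compact and contains a point
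with all coordinates positive.
So $P$ attains a positive maximum on $\calD$.
Since the entitlements sum to~1, we have $P(\lambda \x) = \lambda P(\x)$
for $\lambda > 0$.
Hence \emph{every maximizer has a bottleneck}: otherwise we could multiply
it by some $\lambda > 1$ and stay in $\calD$.

Let $\x$ be a maximizer.
It satisfies (1).
Suppose that (2) fails for user $i$, so that $x_i r_{ij} < e_i$ for every
bottleneck $j$ of $\x$.
For $s \ge 1$, put
\[
  \y(s) = s^{-e_i}\,(x_1, \ldots, x_{i-1},\, s x_i,\, x_{i+1}, \ldots, x_N).
\]
Then $P(\y(s)) = s^{-e_i} s^{e_i} P(\x) = P(\x)$, and
\begin{equation}\label{eq:load}
  \ell_j(\y(s)) = s^{-e_i} \bigl( \ell_j(\x) + (s-1)\, x_i r_{ij} \bigr).
  \tag{$*$}
\end{equation}
If $j$ is a bottleneck of $\x$, then at $s = 1$ this load equals~1 and has
derivative $x_i r_{ij} - e_i < 0$.
If $j$ is not a bottleneck, then at $s = 1$ the load is already below~1.
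So for $s$ slightly larger than~1, all $m$ loads are below~1.
Then $\y(s)$ is a maximizer with no bottleneck, a contradiction.
\end{proof}

The proof does not depend on anything in the next two subsections.

\subsection{Comparison with the Proof by Prices}
\label{sect:compare}

To see what has been removed, here is the argument implicit in
\cite{bonald,gutman}, in its shortest form.
Set aside the users with zero entitlement, and let $\x$ maximize
$\sum_i e_i \ln x_i$ on $\calD$.
The Karush--Kuhn--Tucker theorem supplies prices $p_j \ge 0$, vanishing off
the bottlenecks, such that
\[
  e_i = \sum_j p_j\, x_i r_{ij} \qquad \text{for every user } i .
\]
Summing over $i$ gives $\sum_j p_j = 1$.
So $e_i$ is an average of user $i$'s shares of the bottlenecks, and one of
these shares is at least $e_i$.

Both proofs begin by choosing a maximizer.
This one then needs the existence of nonnegative prices, whose standard
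proof goes through Farkas' lemma or a separating hyperplane.
In our proof that theorem, the summation, and the averaging are all
replaced by differentiating \eqref{eq:load}.

The saving is possible because prices certify more than
Theorem~\ref{thm:main} asks for.
One price vector has to serve all the users, whereas in condition~(2) each
user may choose his own bottleneck.
Consider the instance from \cite{dolev} with real requests $r_1 = (1,1)$,
$r_2 = (0,1)$, $r_3 = (1,0)$ and entitlements $(0.5, 0.3, 0.2)$.
The allocation $(z, 1-z, 1-z)$ is fair whenever $0.5 \le z \le 0.7$.
But user~1 holds $z$ of both bottlenecks, so prices can exist only for
$z = 0.5$.

Promotion, in contrast, tests exactly the required condition.
We saw that if (2) fails for user $i$ at a legal allocation, then promoting
him slightly brings all the loads below~1.
Conversely, if $x_i r_{ij} \ge e_i$ on a bottleneck $j$, then
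\eqref{eq:load} and Bernoulli's inequality $s^{e_i} \le 1 + (s-1)e_i$ give
$\ell_j(\y(s)) \ge 1$ for all $s \ge 1$.
Thus a legal allocation is fair if and only if no promotion of a single
user leaves spare capacity on every resource.

\subsection{Finding an Approximate Solution}
\label{sect:compute}

The proof in \cite{dolev} produces approximations whose accumulation points
are fair.
Ours can be made to do the same, by repeatedly giving a little more to a
user who complains.
A related greedy idea, for on-line scheduling, is due to Zeldes and
Feitelson \cite{zeldes}.

Fix $0 < \eps < 1$.
Call user $i$ \emph{$\eps$-satisfied} if some resource $j$ has
$\ell_j(\x) \ge 1 - \eps$ and $x_i r_{ij} \ge (1-\eps) e_i$.
To \emph{normalize} a nonzero vector $\x \ge 0$ is to divide it by its
largest load, which is positive because of the dummy resources.
The result is legal and has a bottleneck.

\labelledbox{Answering Complaints}{Start with $(e_1, \ldots, e_N)$,
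normalized.
While some user $i$ is not $\eps$-satisfied, multiply $x_i$ by $1 + \eps$
and normalize.}

\begin{theorem}\label{thm:alg}
  In the setting of Theorem~\ref{thm:main}, assume also that all
  $r_{ij} \le 1$, and let $e_{\min}$ be the smallest positive entitlement.
  The procedure stops after at most $2 \ln N / (e_{\min}\, \eps^2)$ rounds,
  with a legal allocation in which every user is $\eps$-satisfied.
  Every limit of its outputs along a sequence $\eps \to 0$ satisfies (1)
  and (2).
\end{theorem}

\begin{proof}
The loads of $(e_1, \ldots, e_N)$ are at most~1, so normalizing this vector
does not decrease $P$.
By the weighted inequality of arithmetic and geometric means,
$\prod_{e_k > 0} (1/e_k)^{e_k} \le N$.
Thus $P \ge 1/N$ at the start, while $P \le 1$ throughout $\calD$.

Consider a round in which user $i$ is chosen.
The current allocation has a bottleneck, so users with zero entitlement are
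$\eps$-satisfied, and hence $e_i \ge e_{\min}$.
Multiplying $x_i$ by $1 + \eps$ adds $\eps x_i r_{ij} \le \eps$ to the load
on resource $j$.
A load that was below $1 - \eps$ therefore stays below~1.
On every other resource we have $x_i r_{ij} < (1-\eps) e_i$.
So we normalize by a factor of at most $1 + \eps(1-\eps) e_i$, and $\ln P$
grows by at least
\[
  e_i \ln(1+\eps) - \ln\bigl(1 + \eps(1-\eps) e_i\bigr)
  \ \ge\ e_i \Bigl(\eps - \frac{\eps^2}{2}\Bigr) - \eps(1-\eps) e_i
  \ =\ \frac{e_i \eps^2}{2}.
\]
Since $\ln P$ can grow by at most $\ln N$ in total, the bound on the number
of rounds follows.

Finally, suppose that the outputs converge to $\x^*$ along a sequence
$\eps \to 0$.
Then $\x^* \in \calD$.
For each user $i$, some one resource $j$ witnesses his $\eps$-satisfaction
infinitely often, and passing to the limit gives $\ell_j(\x^*) = 1$ and
$x_i^* r_{ij} \ge e_i$.
\end{proof}

\section{Conclusions}

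When resources are used in fixed proportions, the existence of an
allocation with no justified complaints comes down to one identity.
The amount by which a user falls short of his entitlement on a bottleneck
is the rate at which promoting him frees that bottleneck.
This lets us treat the users one at a time, with no need to know the
bottlenecks in advance or to weigh them against each other.

The market approach still gives more in two respects.
It provides a polynomial-time algorithm, whereas the bound in
Theorem~\ref{thm:alg} is for approximate fairness and grows with $1/\eps$
and $1/e_{\min}$.
It also handles users whose needs for different resources are not linearly
related \cite{gutman}, whereas our proof uses the fact that scaling an
allocation scales all the loads equally.
It would be interesting to know whether the nonlinear case has an equally
elementary proof.

\end{document}
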